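# Diffusing Responsibility and Blame: Lower Bounds and a Rule That Beats Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the definitions of Chockler and Halpern (2003), a large electorate dilutes the responsibility of each voter. We ask how far this dilution can go. We consider rules on $n$ independent, uniformly random binary votes under which each outcome has probability at least $1/4$. Majority gives each voter blame of order $\log n/\sqrt n$. We construct a monotone rule that gives each voter blame $O(\sqrt{\log n/n})$, and prove that every rule leaves some voter with blame $\Omega((\log n)^{1/3}/\sqrt n)$. We also prove a bound that does not involve $n$. If the rule has total influence $I$, then one fixed voter can be made critical in 99% of all contexts by changing $O(I\sqrt{\log(2+I)})$ other votes. This is optimal up to the square root of the logarithm.

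## 1 Introduction

Chockler and Halpern (2003) give a cause degree of responsibility $1/(k+1)$ if $k$ changes are needed to make it critical. Degree of blame is then an expected degree of responsibility. Their motivating example is an election, in which a wider victory leaves each supporter less responsible. This suggests a design question. Suppose that a committee may choose its own voting rule, and wants no member to be much to blame for the result. How well can it do?

The question needs two conventions. First, a constant rule blames nobody, so we consider only *balanced* rules, under which each outcome has probability at least $1/4$. Second, blame depends on an epistemic state, and we take the one in which the rule is known and all vote vectors are equally likely. Let $B(f)$ be the largest blame of a voter under the rule $f$.

Majority is the obvious candidate, and it has $B=\Theta(\log n/\sqrt n)$. A typical margin is about $\sqrt n$. The logarithm comes from close elections, since each doubling of the margin contributes equally to the expectation. But majority is not optimal. Divide the voters into about $\log n\log\log n$ districts, and let a motion pass if any district approves it by a suitable supermajority. A voter is now typically somewhat nearer to being critical, but is very near much less often. This rule has
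$$B(f)=O\big(\sqrt{\log n/n}\big).$$

Most of the paper concerns lower bounds. The *total influence* $I$ of a rule is the expected number of critical voters. We show that a committee cannot make $I$ small while keeping each member far from critical. Every balanced rule has a voter who, in 99% of contexts, can be made critical by
$$O\big(I\sqrt{\log(2+I)}\big)$$
changes (Theorem 4.1). It is the same voter in all these contexts, and the size of the electorate plays no role. Majority shows that order $I$ changes can be necessary.

Applying the underlying inequality at many scales, together with a counting argument, gives
$$B(f)=\Omega\big((\log n)^{1/3}/\sqrt n\big)$$
for every balanced rule, monotone or not (Corollary 4.9). Thus the logarithm for majority can be reduced, but a power of it must remain. We do not close the gap between the exponents $1/3$ and $1/2$ in general. We do obtain the lower bound $\Omega(\sqrt{\log n/n})$ for rules whose outcome can be reversed by $n^{1/2-\gamma}$ changes in at least 1% of contexts, for any fixed $\gamma>0$.

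The closest earlier result that we know is the theorem of Kahn, Kalai, and Linial (1988). In the present language it concerns responsibility exactly 1: some voter is critical with probability $\Omega(\log n/n)$. Concentration of measure then puts that voter within $O(\sqrt{n\log n})$ changes of being critical in most contexts, so $B=\Omega(1/\sqrt{n\log n})$. In terms of total influence, their method gives $B\ge 2^{-O(I)}$ (see O'Donnell 2014, Chapter 9). Our bound replaces this exponential by a nearly linear function of $I$.

Stronger bounds on influence are known under computational assumptions, such as shallow decision trees (O'Donnell, Saks, Schramm, and Servedio 2005) or cheap fractional certificates (see Blanc, Docter, Strassle, and Tan 2026). We make no such assumption. Responsibility for Boolean functions was studied by Chockler, Halpern, and Kupferman (2008), and Harder, Jantsch, Baier, and Dubslaff (2023) compare blame with influence axiomatically. Our district rule is a variant of the tribes rule of Ben-Or and Linial (1985), with a few large districts and with supermajorities in place of unanimity.

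Section 2 fixes the definitions, and Section 3 analyzes the district rule. The lower bounds are in Section 4. Section 5 describes what remains open.

## 2 Responsibility and Influence: A Review

A *rule* is a function $f:\{-1,1\}^n\to\{-1,1\}$. Its causal model $M_f$ has variables $X_1,\dots,X_n$, whose values are given by the context $x$, and an outcome $O=f(X_1,\dots,X_n)$. We write $x^i$ for $x$ with vote $i$ reversed. Distances are Hamming distances, $x$ is uniformly distributed, and logarithms are natural.

We use the definition of cause of Halpern and Pearl (2001), as Chockler and Halpern do. In $M_f$, a contingency showing that $X_i=x_i$ is a cause of the outcome amounts to a vector $y$ with
$$y_i=x_i,\qquad f(y)=f(x)\ne f(y^i).$$
If the nearest such $y$ is at distance $k$ from $x$, the *degree of responsibility* of voter $i$ is $\rho_i(x)=1/(k+1)$. If there is no such $y$, then $\rho_i(x)=0$.

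In the uniform epistemic state, the degree of blame of $X_i\gets b$ for $O=o$ is $\mathbb E[\rho_i(x)\mathbf 1_{f(x)=o}\mid x_i=b]$. We work with
$$B_i=\mathbb E\rho_i,\qquad B(f)=\max_iB_i.$$
Since $B_i$ is half the sum of the four degrees of blame indexed by $(b,o)$, the largest of the four lies between $B_i/2$ and $2B_i$.

Let $P_i=\{y:f(y)\neq f(y^i)\}$ be the set where $i$ is *critical*. Let $d_i(x)$ be the distance from $x$ to $P_i$, with $d_i=\infty$ if $P_i$ is empty. Note that $d_i$ does not depend on $x_i$. Put $h_i=\mathbb E[1/(1+d_i)]$; this is the modified blame of Harder et al. (2023).

**Lemma 2.1.** *We have $\rho_i\le 1/(1+d_i)$, with equality at one or both of $x$ and $x^i$, for every $x$. Hence $h_i/2\le B_i\le h_i$.*

**Proof:** Every contingency lies in $P_i$, which gives the inequality. If $x\in P_i$, equality holds. Otherwise $f(x)=f(x^i)$, and a nearest $y\in P_i$ has $y_i=x_i$. Then either $y$ is a contingency for $x$, or $y^i$ is one for $x^i$. ∎

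For a real function $F$ on $\{-1,1\}^n$, let
$$D_iF(x)=\tfrac12x_i\big(F(x)-F(x^i)\big),\qquad I(F)=\sum_i\mathbb E|D_iF|.$$
In terms of the Fourier expansion $F=\sum_U\widehat F(U)\prod_{i\in U}x_i$, we have $\sum_i\mathbb E(D_iF)^2=\sum_U|U|\widehat F(U)^2$. For a balanced rule this gives $I(f)\ge\operatorname{Var}f\ge3/4$. Define
$$W_\tau(F)=\sum_{U\ne\emptyset}(1-\tau)^{|U|}\widehat F(U)^2.$$
Then $W_\tau^{1/2}$ is a seminorm, and
$$\operatorname{Var}F-\tau\sum_i\mathbb E(D_iF)^2\le W_\tau(F)\le\operatorname{Var}F.\tag{1}$$

Revealing the votes in order gives the orthogonal expansion $F=\mathbb EF+\sum_ix_i\,\mathbb E[D_iF\mid x_1,\dots,x_{i-1}]$. Applying it to two functions yields
$$|\operatorname{Cov}(F,G)|\le I(F)\max_i\|D_iG\|_\infty.\tag{2}$$
This is a standard transportation-type inequality, in the spirit of Marton (1986).

## 3 A Rule That Beats Majority

**Example 3.1.** Consider majority with $n$ odd. If $Y$ of the other voters vote $+1$, then $d_i=|Y-(n-1)/2|$. Each value of $d_i$ has probability $O(1/\sqrt n)$, and each value up to $\sqrt n$ has probability $\Theta(1/\sqrt n)$. Thus $B=\Theta(\log n/\sqrt n)$ and $I=\Theta(\sqrt n)$. Moreover, every voter has $d_i=\Omega(I)$ in at least half of the contexts.

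**Theorem 3.2.** *For all sufficiently large $n$ there is a monotone balanced rule $f$ on $n$ voters with*
$$B(f)=O\big(\sqrt{\log n/n}\big)\qquad\text{and}\qquad I(f)=O\big(\sqrt{n/\log n}\big).$$

**Proof:** Form $q=\lceil\log n\log\log n\rceil$ districts of size $s=\lfloor n/q\rfloor$, and ignore the voters left over. Let $T$ be the least integer such that $p=\Pr[\mathrm{Bin}(s,1/2)\ge T]\le1/q$. Set $f=1$ iff some district has at least $T$ votes equal to $+1$. Since $p=1/q-O(s^{-1/2})$, we have $\Pr[f=-1]=(1-p)^q\to1/e$. So $f$ is balanced.

Let $\varphi$ be the standard normal density, and define $z$ by $\int_z^\infty\varphi=1/q$. Then $z^2=\Theta(\log\log n)$ and $\varphi(z)=\Theta(z/q)$. The Berry–Esseen theorem gives $T=s/2+z\sqrt s/2+O(q)$. Put
$$g=z\sqrt s=\Theta\big(\sqrt{n/\log n}\big).$$

Fix a voter $i$ in some district. Let $Y\sim\mathrm{Bin}(s-1,1/2)$ count the other $+1$ votes there. Voter $i$ can be critical only if $Y=T-1$, so $d_i\ge J:=|Y-T+1|$. We bound $\mathbb E[1/(1+J)]$ in three ranges.

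- Suppose $J\le\sqrt s/z$. The standardized value of $Y$ is then $z+O(1/z)$. By the de Moivre–Laplace local limit theorem, each such value of $Y$ has probability
$$O(\varphi(z)/\sqrt s)=O(z^2/(qg))=O(1/(g\log n)).$$
Summing the harmonic series gives a contribution $O(1/g)$.
- The range $\sqrt s/z<J\le g/4$ requires $Y-\mathbb EY\ge g/5$. By Hoeffding's inequality, it contributes at most $(z/\sqrt s)e^{-2z^2/25}=O(1/g)$.
- The range $J>g/4$ contributes at most $4/g$.

Thus $B_i\le h_i=O(1/g)$. The first range also shows that $I(f)\le n\Pr[J=0]=O(n/(g\log n))=O(g)$. ∎

When $q$ divides $n$, the symmetries of this rule can take any voter to any other.

## 4 The Limits of Diffusion

### 4.1 A lower bound on responsibility

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that every balanced rule $f$, with $I=I(f)$, has a voter $i$ for whom*
$$\Pr\Big[d_i\le C\,I\sqrt{\log(2+I)}\Big]\ge1-\varepsilon.$$
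*In particular, $B(f)=\Omega\big(1/(I\sqrt{\log(2+I)})\big)$.*

Both claims are optimal up to the factor $\sqrt{\log(2+I)}$. For the first, with $\varepsilon<1/2$, use Example 3.1. For the second, use the rule of Theorem 3.2, which has $B=O(1/I)$.

We prove a more general statement about real functions, which we need again in Section 4.2.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon\geq 1$ with the following property. Let $F:\{-1,1\}^n\to[-1,1]$, let $0<\tau\le1/3$, and let*
$$R\ge C_\varepsilon(1+I(F))\sqrt{\log(1/\tau)}.$$
*Suppose that $a_1,\dots,a_n:\{-1,1\}^n\to[0,1]$ satisfy:*

1. *$a_i$ does not depend on $x_i$;*
2. *$a_i=1$ wherever $D_iF\ne0$;*
3. *$|D_ja_i|\le1/R$ for all $i,j$.*

*Then, with $W=W_\tau(F)$ and $\eta=\max_i\mathbb Ea_i$,*
$$W^2\le\eta\,W\operatorname{Var}F+\varepsilon.$$

Think of $a_i$ as a gradual version of "voter $i$ is nearly critical." We reveal the votes in random order, and weight each voter by the variance that the vote resolves. First we show that this weight falls on voters who already look nearly critical when their turn comes. Then we show that the weights correlate very little with functions that vary as slowly as the $a_i$. Together these force some $a_i$ to have a large mean. Gradual revelation is a familiar way to study influences; see Eldan and Gross (2022).

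Give the voters independent uniform times $t_i\in[0,1]$, independent of $x$. Reveal the votes with $t_i>\tau$, in decreasing order of $t_i$. Given the times, relabel these voters as $1,\dots,N$ in that order, and write $x_{<i}=(x_1,\dots,x_{i-1})$. For $i\le N$, with the times held fixed, define
$$G=\mathbb E[F\mid x_1,\dots,x_N],\qquad u_i=\mathbb E[D_iF\mid x_{<i}],\qquad b_i=\mathbb E[a_i\mid x_{<i}].$$
Then $G=\mathbb EF+\sum_ix_iu_i$ and $I(G)\le I(F)$. Let $S_i=u_1^2+\dots+u_i^2$ and $S=S_N$. Until Theorem 4.2 is proved, sums run over revealed voters, unconditional expectations include the times, and $I=I(F)$.

We use four facts:
$$\mathbb ES=W,\qquad \mathbb E\sum_j(D_jG)^2\le\frac1\tau,\qquad \mathbb E\sum_{i<j}t_j(D_iu_j)^2\le1,\qquad \mathbb ES^2\le2.\tag{3}$$
A set $U$ is completely revealed with probability $(1-\tau)^{|U|}$. This gives the first two, since $k(1-\tau)^k\le1/\tau$. In the third, $U$ contributes only when $j$ is its last revealed member. Its contribution is at most $(|U|-1)\widehat F(U)^2\min_{i\in U}t_i$, and this minimum has mean $1/(|U|+1)$. For the fourth, note that $S^2\le2\sum_iu_i^2(S-S_{i-1})$, and that $\mathbb E[S-S_{i-1}\mid x_{<i}]\le1$ because $|G|\le1$.

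**Lemma 4.3.** *Under conditions 1–3, if $R\ge I$, then*
$$W^2\le\operatorname{Var}F\cdot\mathbb E\sum_ib_iu_i^2+12\sqrt{I/R}.$$

**Proof:** We may assume that $I>0$. Put $\theta=(RI)^{-1/2}$, so that $\theta R\ge1$. Shrink $u_i$ toward zero by setting
$$c_i=\operatorname{sign}(u_i)\big(|u_i|-\theta/\sqrt{t_i}\big)_+.$$
Then $u_ic_i\ge u_i^2-\theta|u_i|/\sqrt{t_i}$. For fixed times, the mean of $|u_i|$ is at most $\mathbb E|D_iF|$. Since $\int_0^1t^{-1/2}dt=2$, we get $\mathbb E\sum_iu_ic_i\ge W-2\theta I$.

Let $Z=\sum_ix_ia_ic_i$. Since $c_i$ depends on the votes only through $x_{<i}$, conditions 1 and 2 give
$$\mathbb E\sum_iu_ic_i=\mathbb E\sum_i(D_iF)a_ic_i=\mathbb E[(F-\mathbb EF)Z].$$
By Cauchy–Schwarz and $W\le 1$,
$$W^2-4\theta I\le(W-2\theta I)_+^2\le\operatorname{Var}F\cdot\mathbb EZ^2.\tag{4}$$

Expand $Z^2$, and average each cross term over $x_i$ and $x_j$. This gives the discrete Skorokhod identity (see Privault 2008):
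$$\mathbb EZ^2=\mathbb E\sum_ia_i^2c_i^2+2\,\mathbb E\sum_{i<j}D_j(a_ic_i)\,D_i(a_jc_j).$$
The first term is at most $\mathbb E\sum_ia_iu_i^2=\mathbb E\sum_ib_iu_i^2$. For $i<j$, the function $c_i$ does not depend on $x_j$, so
$$|D_j(a_ic_i)|\le|c_i|/R,\qquad |D_i(a_jc_j)|\le|c_j|/R+|D_ic_j|.$$

Let $\chi_j$ be the indicator of $c_j\ne0$. Shrinking is 1-Lipschitz, so
$$|D_ic_j(x)|\le|D_iu_j(x)|\big(\chi_j(x)+\chi_j(x^i)\big).$$
Neither $c_i$ nor $D_iu_j$ depends on $x_i$, so the two indicators contribute equally in expectation. Also $\chi_j\le\sqrt{t_j}|u_j|/\theta$ and $\sum_i|c_i|\le S/\theta$. The cross terms therefore total at most
$$\frac{\mathbb ES^2}{(\theta R)^2}+\frac4{\theta R}\,\mathbb E\sum_{i<j}|u_i||u_j|\sqrt{t_j}\,|D_iu_j|.$$
By Cauchy–Schwarz and (3), the last expectation is at most $\sqrt2$. So the cross terms total at most $8/(\theta R)$. Now substitute in (4), using $\theta I=1/(\theta R)=\sqrt{I/R}$. ∎

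For the second step we need a form of the usual exponential martingale bound. Its error is proportional to the variance, which is what keeps $n$ out of the result.

**Lemma 4.4.** *Let $M=\sum_kx_kv_k$, where $v_k$ is a function of $x_{<k}$ and $\sum_kv_k^2\le\sigma^2$ everywhere, with $\sigma>0$. Then, for every $\lambda>0$,*
$$\mathbb E(|M|-\lambda\sigma)_+^2\le2e^{-\lambda^2/2}\,\mathbb E\sum_kv_k^2.$$

**Proof:** Let $\alpha=\lambda/\sigma$ and $Y_k=\cosh(\alpha\sum_{l\le k}x_lv_l)-1$. Then
$$\mathbb E[Y_k\mid x_{<k}]=Y_{k-1}\cosh(\alpha v_k)+\cosh(\alpha v_k)-1\le e^{\alpha^2v_k^2/2}\big(Y_{k-1}+\alpha^2v_k^2/2\big).$$
Multiply by $\exp(-\alpha^2\sum_{l\le k}v_l^2/2)$, take expectations, and telescope. The result is
$$\mathbb E[\cosh(\alpha M)-1]\le\tfrac12\alpha^2e^{\lambda^2/2}\,\mathbb E\sum_kv_k^2.$$
If $|M|=\lambda\sigma+y$ with $y\ge0$, then
$$\cosh(\alpha M)-1\ge\cosh(\lambda^2)(\cosh(\alpha y)-1)\ge e^{\lambda^2}\alpha^2y^2/4.$$
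The two inequalities give the claim. ∎

Next we damp the weights $u_i^2$ so that their sum is bounded. For $K\ge1$, let
$$w_i=K\big(e^{-S_{i-1}/K}-e^{-S_i/K}\big).$$
Then $0\le w_i\le u_i^2$ and $\sum_i(u_i^2-w_i)\le S^2/(2K)$.

**Lemma 4.5.** *For $j<i$, let $H_{ij}$ be a function of $x_{<j}$ and the times. Suppose that $|H_{ij}|\le1/R$, and that $\sum_{j<i}H_{ij}^2\le2K$ for each $i$. Then, for every $\lambda>0$,*
$$\mathbb E\sum_iw_i\sum_{j<i}x_jH_{ij}\le3\sqrt K\,\lambda I/R+8\sqrt{K/\tau}\,e^{-\lambda^2/4}.$$

**Proof:** Fix the times and an index $j$, and let $\Phi_j=\sum_{i>j}H_{ij}w_i$. The terms with this $j$ contribute $\mathbb E[x_j\Phi_j]=\mathbb ED_j\Phi_j$.

Extend each $u_k$ affinely in its $j$th argument, and replace $x_j$ by $\xi\in[-1,1]$. Write $u_k^\xi$ for the result, so that $\partial_\xi u_k^\xi=D_ju_k$. This derivative vanishes for $k\le j$. Define $S_k^\xi,w_k^\xi,\Phi_j^\xi$ from the $u_k^\xi$ by the same formulas as before. For $\xi$ uniform in $[-1,1]$, the average of $\partial_\xi\Phi_j^\xi$ is $D_j\Phi_j$. Differentiating gives
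$$\partial_\xi\Phi_j^\xi=\sum_{k>j}2u_k^\xi\gamma_k\,D_ju_k,\qquad \gamma_k=H_{kj}e^{-S_k^\xi/K}-\frac1K\sum_{i>k}H_{ij}w_i^\xi.$$

Put $v_k=2u_k^\xi\,\mathbb E[\gamma_k\mid x_{<k}]$ and $M_j=\sum_{k>j}x_kv_k$. For $k>j$ we have $\mathbb E[x_kD_jG\mid x_{<k}]=D_ju_k$. Hence, for each $\xi$,
$$\mathbb E\,\partial_\xi\Phi_j^\xi=\mathbb E[(D_jG)M_j].\tag{5}$$

We bound $\sum_kv_k^2$ in two ways. Since $\sum_{i>k}w_i^\xi\le Ke^{-S_k^\xi/K}$, we have $|\gamma_k|\le2e^{-S_k^\xi/K}/R$. Comparison with an integral gives the pointwise bound
$$\sum_kv_k^2\le\frac{16}{R^2}\sum_k(u_k^\xi)^2e^{-2S_k^\xi/K}\le\frac{8K}{R^2}=:\sigma^2.$$
Also, by Cauchy–Schwarz,
$$\gamma_k^2\le2H_{kj}^2+\frac2Ke^{-S_k^\xi/K}\sum_{i>j}H_{ij}^2w_i^\xi.$$
Now $\sum_k(u_k^\xi)^2e^{-S_k^\xi/K}\le K$ and $w_i^\xi\le(u_i^\xi)^2$. With Jensen's inequality, these give
$$\mathbb E\sum_kv_k^2\le4\,\mathbb E\sum_{k>j}(u_k^\xi)^2\gamma_k^2\le16\,\mathbb E\sum_{k>j}H_{kj}^2(u_k^\xi)^2.\tag{6}$$
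The average of $(u_k^\xi)^2$ over $\xi$ is at most the average of $u_k^2$ over $x_j=\pm1$, and $H_{kj}$ does not depend on $x_j$. So the right side of (6), averaged over $\xi$ and the times and summed over $j$, is at most $32K\,\mathbb ES\le32K$.

Finally, use $|M_j|\le\lambda\sigma+(|M_j|-\lambda\sigma)_+$ in (5). Sum over $j$, and average over $\xi$ and the times. The first part contributes at most $\lambda\sigma I\le3\sqrt K\lambda I/R$. By Cauchy–Schwarz, (3), and Lemma 4.4, the second contributes at most $\tau^{-1/2}(64Ke^{-\lambda^2/2})^{1/2}$. ∎

**Proof of Theorem 4.2:** Write $b_i=\mathbb Ea_i+\sum_{j<i}x_jg_{ij}$, where $g_{ij}=\mathbb E[D_ja_i\mid x_{<j}]$. Thus $|g_{ij}|\le1/R\le1$. We stop this martingale when its variation reaches $K$. That is, let $\tilde g_{ij}=g_{ij}$ if $\sum_{l<j}g_{il}^2<K$, and let $\tilde g_{ij}=0$ otherwise. Put
$$\beta_{ij}=\mathbb Ea_i+\sum_{l\le j}x_l\tilde g_{il}\in[0,1],\qquad Q_i=\sum_{j<i}\tilde g_{ij}^2\le2K.$$

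Either $b_i=\beta_{i,i-1}$ or $Q_i\ge K$. In both cases $b_i\le\beta_{i,i-1}+Q_i/K$. Expanding $\beta_{i,i-1}^2\le1$ one step at a time gives
$$Q_i\le1-2\sum_{j<i}\beta_{i,j-1}x_j\tilde g_{ij}.$$
Therefore
$$b_i\le\eta+\frac1K+\sum_{j<i}x_jH_{ij},\qquad H_{ij}=\tilde g_{ij}\Big(1-\frac{2\beta_{i,j-1}}K\Big).$$
Since $|H_{ij}|\le|\tilde g_{ij}|$, Lemma 4.5 applies. Replacing $u_i^2$ by $w_i$ in Lemma 4.3 costs at most $\mathbb ES^2/(2K)\le1/K$, and $\mathbb E\sum_iw_i\le W\le1$. Altogether,
$$W^2\le\eta W\operatorname{Var}F+\frac2K+8\sqrt{K/\tau}\,e^{-\lambda^2/4}+\frac{3\sqrt K\lambda I}R+12\sqrt{I/R}.$$

Take $K=8/\varepsilon$ and $\lambda^2=4\log(32\sqrt{K/\tau}/\varepsilon)$. Each of the first two error terms then equals $\varepsilon/4$. Since $\lambda=O_\varepsilon(\sqrt{\log(1/\tau)})$, each of the other two is at most $\varepsilon/4$ once $C_\varepsilon$ is large enough. ∎

**Proof of Theorem 4.1:** Let $\varepsilon'=\varepsilon/4$ and $\tau=\varepsilon'/I\le1/3$. By (1), $W\ge\operatorname{Var}f-\varepsilon'\ge1/2$. Apply Theorem 4.2 to $F=f$, with error $\varepsilon'$, the least permitted $R$, and $a_i=(1-d_i/R)_+$. Some voter then has
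$$\Pr[d_i<R]\ge\eta\ge\frac W{\operatorname{Var}f}-\frac{\varepsilon'}{W\operatorname{Var}f}\ge1-4\varepsilon'.$$
Here $R=O_\varepsilon(I\sqrt{\log(2+I)})$. The bound on $B(f)$ follows from Lemma 2.1. ∎

### 4.2 A lower bound on blame

Fix a balanced rule $f$. The *margin* $\Delta(x)$ is the distance from $x$ to the nearest vector with the opposite outcome. It equals $1+\min_id_i(x)$. Let $m=m(f)$ be the least integer with $\Pr[\Delta\le m]\ge1/100$, and let
$$L=\log(2+\sqrt n/m).$$

**Theorem 4.6.** *There is an absolute constant $c>0$ such that every balanced rule on $n\ge2$ voters satisfies*
$$n\,B(f)^2\ge c\Big(L+\frac{\log n}{\sqrt L}\Big).$$

Roughly, the first term comes from distances above the margin, and the second from distances below it. Write $h=\max_ih_i$ and $\ell=1/h$. Let $\nu_k$ be the expected number of voters with $d_i=k$. Then
$$\sum_{k\ge0}\frac{\nu_k}{k+1}=\sum_ih_i\le nh.\tag{7}$$

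The first term rests on the following observation: a vote can affect the distance of a nearly critical voter only if that vote is itself nearly critical.

**Lemma 4.7.** *If $d_i(x)\ne d_i(x^j)$, then $d_j(x)\le1+\min\{d_i(x),d_i(x^j)\}$.*

**Proof:** Since $d_j(x)=d_j(x^j)$, we may assume that $d_i(x)<d_i(x^j)$. Let $y\in P_i$ be nearest to $x$. Then $y^j\notin P_i$, since $y^j$ is as close to $x^j$ as $y$ is to $x$. So $f(y)\ne f(y^i)$, whereas $f(y^j)=f((y^i)^j)$. It follows that $y$ or $y^i$ lies in $P_j$. ∎

**Lemma 4.8.** *For every integer $k\ge0$,*
$$\nu_k+\nu_{k+1}\ge2(\ell-1-k)\Pr[\Delta\le k+1].$$

**Proof:** Let $A_k(x)=\{i:d_i(x)\le k\}$ and $N_k=|A_k|$. Let $\pi(x)$ be the uniform probability vector on $A_k(x)$, or the zero vector if this set is empty.

Both $A_k(x)$ and $A_k(x^j)$ contain $A_{k-1}(x)$ and are contained in $A_{k+1}(x)$. By Lemma 4.7, they are equal unless $j\in A_{k+1}(x)$. For such $j$, both $\pi(x)$ and $\pi(x^j)$ give mass at least $1/N_{k+1}(x)$ to each member of $A_{k-1}(x)$. Hence
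$$\sum_i|D_j\pi_i(x)|\le1-\frac{N_{k-1}(x)}{N_{k+1}(x)}.$$
Summing over the $N_{k+1}(x)$ possible $j$ gives
$$\sum_iI(\pi_i)\le\mathbb E[N_{k+1}-N_{k-1}]=\nu_k+\nu_{k+1}.$$

Now omit the voters with $P_i=\emptyset$, for whom $\pi_i=0$. Since $|D_jd_i|\le1/2$, inequality (2) gives
$$\sum_i\big(\mathbb E\pi_i\,\mathbb Ed_i-\mathbb E[\pi_id_i]\big)\le\tfrac12(\nu_k+\nu_{k+1}).$$
By Jensen's inequality, $\mathbb Ed_i\ge1/h_i-1\ge\ell-1$. Also $\pi_id_i\le k\pi_i$, and $\sum_i\mathbb E\pi_i=\Pr[\Delta\le k+1]$. The lemma follows. ∎

**Proof of Theorem 4.6:** By Lemma 2.1, it suffices to bound $nh^2$. We may assume that $n$ is large, because every balanced rule has $h>0$ and there are only finitely many rules for bounded $n$.

If $m\le k+1\le\ell/2$, Lemma 4.8 gives $\nu_k+\nu_{k+1}\ge\ell/100$. By (7),
$$3nh\ge\sum_k\frac{\nu_k+\nu_{k+1}}{k+1}\ge\frac\ell{100}\log\frac\ell{2m}.$$
The last inequality is trivial if $\ell<2m$. Rearranging gives $\log(\sqrt n/m)\le300nh^2+\log(2h\sqrt n)$, and hence
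$$L=O(1+nh^2).\tag{8}$$

If $m<n^{1/4}$, then (8) gives $nh^2=\Omega(\log n)$. If $\ell<n^{1/4}$, then $nh^2>\sqrt n$. Either bound suffices, since $\log2\le L=O(\log n)$. So assume that $m,\ell\ge n^{1/4}$.

For integers $1\le r\le m$, define
$$F_r(x)=f(x)\min\{1,\Delta(x)/r\}.$$
Then $|D_iF_r|\le1/r$. We claim that $D_iF_r(x)\ne0$ implies $d_i(x)<r$. This is clear if $x\in P_i$. Otherwise, after exchanging $x$ and $x^i$ if necessary, we have $\Delta(x)<\Delta(x^i)$ and $\Delta(x)<r$. Let $y$ be a vector nearest to $x$ with the opposite outcome. Then $f(y^i)=f(x^i)=f(x)$, since $y^i$ is at distance $\Delta(x)$ from $x^i$. So $y\in P_i$, which proves the claim.

It follows that $I(F_r)\le r^{-1}\sum_{k<r}\nu_k$. Summing over powers of two and using (7),
$$\sum_{r\in\{1,2,4,\dots\},\ r\le m}I(F_r)\le2nh.\tag{9}$$

We now bound each $I(F_r)$ from below. The functions $f$, $F_r$, and $F_m$ differ pointwise by at most 1. They agree outside the event $\Delta<m$, which has probability less than $1/100$. So any two of them are within $0.1$ in $L^2$. In particular,
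$$\operatorname{Var}F_m\ge(\sqrt{3/4}-0.1)^2>0.58.$$
Take $\tau=\frac1{16}\min\{1,m^2/n\}$, so that $\log(1/\tau)=O(L)$. By (1), $W_\tau(F_m)\ge0.58-1/16>1/2$. Therefore
$$W_\tau(F_r)\ge(\sqrt{1/2}-0.1)^2>1/3.$$

Apply Theorem 4.2 to $F_r$, with $\varepsilon=1/18$, the least permitted $R$, and
$$a_i=\big(1-(d_i-r)_+/R\big)_+.$$
The claim above verifies condition 2. We obtain $\eta\ge W-\varepsilon/W\ge1/6$, so some voter has $d_i<r+R$ with probability at least $1/6$. Thus, for an absolute constant $C$,
$$\ell/6\le1+r+R\le1+r+C\sqrt L\,(1+I(F_r)).$$
For $r\le n^{1/5}$ and large $n$, this forces $I(F_r)=\Omega(\ell/\sqrt L)$. There are $\Omega(\log n)$ such powers of two, so (9) gives
$$nh^2=\Omega(\log n/\sqrt L).$$
In particular $nh^2=\Omega(1)$, and then (8) gives $nh^2=\Omega(L)$ as well. ∎

**Corollary 4.9.** *Let $f$ be a balanced rule on $n\ge3$ voters.*

1. *We always have $B(f)=\Omega\big((\log n)^{1/3}/\sqrt n\big)$.*
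2. *If $m(f)\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, then $B(f)=\Omega_\gamma\big(\sqrt{\log n/n}\big)$.*
3. *If $m(f)\ge\sqrt n/(\log n)^A$ for a fixed $A>0$, then $B(f)=\Omega_A\big(\sqrt{\log n/n}\,/(\log\log n)^{1/4}\big)$.*

**Proof:** One of $L$ and $\log n/\sqrt L$ is at least $(\log n)^{2/3}$, which gives part 1. In part 2, $L\ge\gamma\log n$. In part 3, $L=O_A(\log\log n)$. ∎

## 5 Discussion

Let $\beta(n)$ be the least value of $B(f)$ over balanced rules on $n$ voters. We have shown that, for large $n$ and absolute constants $c,C>0$,
$$c\,\frac{(\log n)^{1/3}}{\sqrt n}\le\beta(n)\le C\,\frac{(\log n)^{1/2}}{\sqrt n}.$$
The same bounds hold for monotone balanced rules.

Improving on majority has a price: the outcome must become easier to overturn. To see this, note that the functions $F_r$ of Section 4.2 satisfy $\operatorname{Cov}(F_r,F_m)\ge0.58-0.1$. By (2), $I(F_r)\ge0.48m$ for all $r\le m$, and then (9) gives $B(f)=\Omega(m\log(2m)/n)$. So a balanced rule with $m=\Omega(\sqrt n)$ has at least the blame of majority, up to a constant factor. On the other hand, by Corollary 4.9, rules that beat the district rule by an unbounded factor would need $m\ge n^{1/2-o(1)}$.

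We conjecture that $\beta(n)=\Theta(\sqrt{\log n/n})$. The gap comes entirely from the factor $\sqrt{\log(1/\tau)}$ in Theorem 4.2, which enters through Lemma 4.5. If that factor can be removed, our proofs give both the conjecture and the optimal bound $O(I)$ in Theorem 4.1. We have not been able to remove it.

Finally, our lower bounds use the definition of causality on which Chockler and Halpern build, under which a contingency may change votes in both directions. Later versions of the Halpern–Pearl definition allow fewer contingencies. Our arguments do not determine how much further blame can be diffused under those definitions.
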